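\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{\LARGE Predictive Self-Entropy in Mixtures of Universal Codes:\\ A Cauchy Limit Theorem and a Context-Tree Oracle Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

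\begin{document}
\maketitle

\begin{abstract}
Averaging two sequential codes costs at most one bit of code length. We ask what it does to cumulative predictive self-entropy, the sum of the entropies of the issued forecasts. For finite-alphabet Markov sources, we compare a mixture of smooth Bayesian codes with the code of the smallest correct model. The difference of the code lengths converges to a constant. The difference of the self-entropies, divided by $\log n$, converges to a Cauchy law, and its mean square grows like $\sqrt{n/\log n}$. We determine both constants. They are nonzero exactly when some component has one superfluous parameter and that parameter changes the forecast entropy to first order on average. Models that contain a temperature parameter are therefore unaffected. For context-tree weighting, of bounded or unbounded depth, we prove that the self-entropy stays within a convergent random term of that of the true-tree predictor. The joint central limit theorem known for fixed-order Dirichlet predictors thus extends to an unknown tree.
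\end{abstract}

\section{Introduction}
Mixing is the basic operation by which universal codes are built and combined \cite{KT,MF,WST}. A sequential code $Q$ issues a distribution $q_t$ before each symbol $X_t$. Its ideal code length and its cumulative predictive self-entropy, in nats, are
\begin{equation}\label{eq:LS}
L_n(Q)=-\sum_{t=1}^n\log q_t(X_t),\qquad S_n(Q)=\sum_{t=1}^nH(q_t).
\end{equation}
Sch\"urmann \cite{Sch} compared these quantities for Dirichlet predictors. He found a joint Gaussian limit in which, for nonuniform memoryless sources, $S_n$ has twice the variance of $L_n$.

The effect of mixing on $L_n$ is elementary. If a component has prior weight $\omega_0$, the mixture is never more than $-\log\omega_0$ longer than that component. This paper asks the corresponding question for $S_n$: how far does mixing move the self-entropy, and what is the law of the displacement?

The simplest case already shows the answer. Let the source be Bernoulli$(p)$ with $p\ne1/2$ and varentropy $V(p)$. Average, with equal weights, the static code for $p$ and the Krichevsky--Trofimov code. The static code has self-entropy exactly $nH(p)$, and its posterior probability tends to one. Nevertheless, the mixture satisfies
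\begin{equation}\label{eq:example}
\frac{S_n-nH(p)}{\sqrt{V(p)}\,\log n}\Rightarrow \mathsf C,
\qquad
\E\bigl(S_n-nH(p)\bigr)^2\sim\frac{16\pi}{3}V(p)\sqrt{\frac n{\log n}},
\end{equation}
where $\mathsf C$ has the standard Cauchy density $1/(\pi(1+x^2))$.

We prove both limits for general mixtures of smooth Markov models, and we identify exactly when they are degenerate. The criterion also settles a problem posed in \cite{Sch}, namely whether context-tree weighting (CTW) agrees with the true-tree predictor up to logarithmic order in both $L_n$ and $S_n$. By \eqref{eq:example}, such an equivalence can fail in $L^2$ even for a two-component mixture. For CTW it holds, with a bounded difference.

\subsection{Relation to prior work}
The expansion of Bayes factors between nested models is classical; see Lindley \cite{Lindley}, Schwarz \cite{Schwarz}, and Clarke and Barron \cite{CB}. Dawid and Musio \cite{DM} compare nested Bayesian models through other cumulative proper scores. For CTW \cite{WST,Willems} and Bayesian context trees \cite{BCT}, Kontoyiannis \cite{Kon} gives redundancy bounds and proves consistency of the posterior and predictive distributions at bounded depth. These results concern realized scores or a single forecast. They do not determine the signed sum of forecast errors that drives $S_n$. The limit theorems for $S_n$ in \cite{Sch} concern one Dirichlet model of fixed order.

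A second line of work supplies our probabilistic tools. Cs\"org\H{o} and Horv\'ath \cite{CH} studied logarithmic averages of normalized partial sums through strong approximation by an Ornstein--Uhlenbeck process. Biane and Yor \cite{BY} showed that the principal value of Brownian local time yields a Cauchy process. Fournier and Tardif \cite{FT} turned this into a method for proving stable limits for additive functionals of diffusions, and B\'ethencourt \cite{Bet} extended the method to general one-dimensional diffusions. For a single process, Lemma~\ref{lem:ou} below is a case of \cite[Theorem~5]{Bet}, and our proof follows that method. Its independence assertion uses the argument of Pitman and Yor \cite{PY} for the multivariate form of Spitzer's winding law \cite{Spitzer}.

The contribution here is to show that model averaging falls on this critical Cauchy case, to compute the scale and the exact mean square, and to prove the oracle property for CTW.

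\section{Model and Definitions}\label{sec:model}
Let $\Acal$ be an alphabet of size $m\ge2$, and let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov source of order $r\ge0$. Its context is $W_t=X_{t-r}^{t-1}\in\Wcal=\Acal^r$, and all transition probabilities $P_w(a)$ are positive. Probabilities and expectations refer to this source. Put $\Fcal_t=\sigma(X_s:s\le t)$. A code $Q$ is a sequence of $\Fcal_{t-1}$-measurable distributions $q_t$, $t\ge1$. Mixtures are formed at the level of $Q(X_1^t)=\prod_{s=1}^tq_s(X_s)$. The likelihood ratio
\[
\Lambda_t(Q)=\prod_{s=1}^t\frac{q_s(X_s)}{P_{W_s}(X_s)}
\]
is a nonnegative martingale with mean one.

Let $\Hcal$ be the space of functions $f(w,a)$ with $\sum_aP_w(a)f(w,a)=0$ for every $w$. We give it the Fisher inner product $\ip fg=\E[f(W_1,X_1)g(W_1,X_1)]$, with norm $|\cdot|$. Every order-$r$ transition kernel has the form
\[
P^f_w(a)=P_w(a)\bigl(1+f(w,a)\bigr)
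\]
for a unique $f$ in the compact set $\{f\in\Hcal:f\ge-1\}$. The source corresponds to $f=0$. The information innovation
\begin{equation}\label{eq:eps}
\varepsilon(w,a)=-\log P_w(a)-H(P_w)
\end{equation}
belongs to $\Hcal$. Its squared norm $\nu=|\varepsilon|^2$ is the mean conditional varentropy.

A code is \emph{regular} if it is a Bayes mixture of the kernels $P^f$ whose prior has the following form near $0$. It is carried by an embedded $C^2$ submanifold of $\Hcal$ through $0$, and it has a Lipschitz density with respect to volume on that submanifold, with value $\varrho>0$ at $0$. We write $\Tcal$ for the tangent space at $0$ and $d=\dim\Tcal$. If $d=0$, then $\varrho$ is the mass of an isolated atom at the source. Context-wise Dirichlet codes of order $r$ are regular with $\Tcal=\Hcal$.

We study convex combinations
\begin{equation}\label{eq:mixture}
Q=\sum_{j=0}^J\omega_jQ^j+\omega_*Q^*,\qquad \omega_j>0,\quad\omega_*\ge0,
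\end{equation}
under two assumptions.
\begin{enumerate}
\item[(A1)] The codes $Q^0,\ldots,Q^J$ are regular, with data $\varrho_j,\Tcal_j,d_j$. The spaces $\Tcal_j$ are distinct, and all contain $\Tcal_0$.
\item[(A2)] The code $Q^*$, if present, satisfies $\Pp\{\Lambda_t(Q^*)>t^{-2-d_0/2}\}=O(t^{-3})$.
\end{enumerate}
Thus $Q^0$ is the oracle code of the smallest correct model, $Q^1,\ldots,Q^J$ are overparametrized, and $Q^*$ collects everything that the data reject quickly. By Lemma~\ref{lem:laplace} below, (A2) holds for every Bayes mixture of the $P^f$ whose prior does not have $0$ in its support.

For $j\ge1$, let $\Ecal_j=\Tcal_j\cap\Tcal_0^\perp$ be the space of superfluous directions and $\Pi_j$ the orthogonal projection onto it. Define
\begin{equation}\label{eq:data}
k_j=\dim\Ecal_j,\qquad c_j=\Pi_j\varepsilon,\qquad
\kappa_j=\frac{\omega_j\varrho_j}{\omega_0\varrho_0},
\end{equation}
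and
\begin{equation}\label{eq:constants}
\gamma=\pi\sum_{j:k_j=1}\kappa_j|c_j|,\qquad
\Gamma=\frac{16\pi^2}{3}\sum_{j:k_j=1}\kappa_j|c_j|^2.
\end{equation}
The object of study is the excess self-entropy
\[
\Delta_n=S_n(Q)-S_n(Q^0).
\]

Constants may depend on the source and the codes. We write $\norm{\cdot}_2$ for the $L^2$ norm, and $Y_n=O_{L^2}(b_n)$ if $\norm{Y_n}_2=O(b_n)$. The symbol $\tO(b_t)$ denotes a quantity bounded by $Cb_t(\log t)^C$ with deterministic $C$. Estimates are asserted for all sufficiently large $t$.

\section{Main Results}\label{sec:main}
The first theorem gives the limit law. Let $(\mathsf C_s)_{s\ge0}$ be the standard Cauchy process, that is, the L\'evy process with $\E e^{i\lambda\mathsf C_s}=e^{-s|\lambda|}$.

\begin{theorem}[Cauchy limit]\label{thm:cauchy}
Under (A1) and (A2), $L_n(Q)-L_n(Q^0)\to-\log\omega_0$ almost surely and in $L^2$, whereas
\begin{equation}\label{eq:cauchy}
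\left(\frac{\Delta_{\lfloor n^s\rfloor}}{\log n}\right)_{s>0}\Rightarrow(\gamma\,\mathsf C_s)_{s>0}
\end{equation}
in finite-dimensional distributions. If $\gamma=0$, then $\Delta_n$ converges almost surely to a finite limit.
\end{theorem}

The mean square is of a much larger order than \eqref{eq:cauchy} suggests.

\begin{theorem}[Mean-square cost of mixing]\label{thm:mse}
Under (A1) and (A2),
\begin{equation}\label{eq:mse}
\E\Delta_n^2=\bigl(\Gamma+o(1)\bigr)\sqrt{\frac n{\log n}}.
\end{equation}
If $\gamma=0$, then $\Delta_n=O_{L^2}((\log n)^{3/4})$. Consequently, $\Delta_n=O_{L^2}(\log n)$ if and only if $\gamma=0$. If $c_j=0$ whenever $k_j\le2$, then $\Delta_n$ converges in $L^2$.
\end{theorem}

\begin{corollary}[Static and adaptive binary coding]\label{cor:binary}
For a Bernoulli$(p)$ source with $p\in(0,1)\setminus\{1/2\}$, the equal-weight mixture of the static code for $p$ and the Krichevsky--Trofimov code satisfies \eqref{eq:example}.
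\end{corollary}

Whether an oracle code can be disturbed in this way depends on a single tangent direction.

\begin{corollary}[Temperature criterion]\label{cor:temp}
Let $Q^0$ be regular. If $\varepsilon\in\Tcal_0$, then $\Delta_n$ converges almost surely and in $L^2$ for every mixture satisfying (A1) and (A2). This is the case if the model of $Q^0$ contains the kernels proportional to $P_w(a)^{1-\theta}$ for all $\theta$ near zero. If $\varepsilon\notin\Tcal_0$, then mixing $Q^0$ with any regular code with tangent space $\Tcal_0+\mathbb R\varepsilon$ gives $\gamma>0$.
\end{corollary}

\begin{remark}[Adaptive oracle codes]
The effect does not require a static component. Take $r=0$, let $Q^0$ use a smooth positive prior on the ternary family $(\theta^2,2\theta(1-\theta),(1-\theta)^2)$, and let $Q^1$ be a ternary Dirichlet code. Represent the symbol as $A+B$ with independent Bernoulli$(\theta)$ variables. Then $\Tcal_0$ is spanned by $A+B-2\theta$, and $c_1=2(\log2)(A-\theta)(B-\theta)$. Hence $k_1=1$ and $\gamma>0$ for every $\theta\in(0,1)$.
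\end{remark}

\section{Posterior-Weight Representations}\label{sec:rep}
Both theorems rest on a representation of $\Delta_n$ through the score process. Define $\xi_t\in\Hcal$ by $\ip{\xi_t}f=f(W_t,X_t)$ for all $f\in\Hcal$, and put $U_t=\sum_{s=1}^t\xi_s$. The $\xi_t$ are bounded martingale differences, and their conditional covariance is a function $\Sigma$ of the context:
\begin{equation}\label{eq:Sigma}
\E[\xi_{t+1}\otimes\xi_{t+1}\mid\Fcal_t]=\Sigma(W_{t+1}),\qquad\E\Sigma(W_1)=I.
\end{equation}
The first lemma allows us to replace $\Sigma(W_{t+1})$ by $I$.

\begin{lemma}[Context averaging]\label{lem:avg}
Let $F:\Wcal\to\mathbb R$ satisfy $\E F(W_1)=0$, and let $Y_t\in L^2$ be $\Fcal_t$-measurable. Then
\begin{align}
\Bigl\lVert\sum_{t<n}F(W_{t+1})Y_t\Bigr\rVert_2
&\le C\Bigl(\sum_{t\le n}\norm{Y_t}_2^2\Bigr)^{1/2}+C\sum_{t<n}\norm{Y_{t+1}-Y_t}_2,\label{eq:avg2}\\
\Bigl|\E\sum_{t<n}F(W_{t+1})Y_t\Bigr|
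&\le C\,\E|Y_1|+C\sum_{t<n}\E|Y_{t+1}-Y_t|.\label{eq:avg1}
\end{align}
If the right side of \eqref{eq:avg2} is bounded in $n$, the series converges almost surely and in $L^2$.
\end{lemma}

\begin{proof}
The context chain is finite, irreducible, and aperiodic. Its Poisson equation therefore gives a function $g$ and bounded martingale differences $M_{t+1}$ with $F(W_{t+1})=g(W_{t+1})-g(W_{t+2})+M_{t+1}$. Hence
\[
F(W_{t+1})Y_t=\bigl[g(W_{t+1})Y_t-g(W_{t+2})Y_{t+1}\bigr]+g(W_{t+2})(Y_{t+1}-Y_t)+M_{t+1}Y_t.
\]
The first term telescopes and the last is a martingale difference. All assertions follow by summation.
\end{proof}

Let $G_t$ be the event on which $|U_t|$ and $\norm{\sum_{s=1}^t\xi_s\otimes\xi_s-tI}$ are both at most $\sqrt t\log t$. Let $\overline\Phi$ denote the standard normal tail function.

\begin{lemma}[Tail estimates]\label{lem:tails}
The probability of $G_t^c$ decays faster than every power of $t$. The following statements hold uniformly for $0\le z\le\log t$.
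\begin{enumerate}
\item If $\Pi$ is an orthogonal projection of rank $k\ge1$, then
\begin{equation}\label{eq:chernoff}
\Pp\{|\Pi U_t|>z\sqrt t\}\le C(1+z)^{k-1}e^{-z^2/2}.
\end{equation}
If $k=1$, then
\begin{equation}\label{eq:cramer}
\Pp\{|\Pi U_t|>z\sqrt t\}=(2+o(1))\overline\Phi(z).
\end{equation}
\item If $e,e'$ are unit vectors, $\chi=|\ip e{e'}|$, and $\sqrt t\le s\le t$, then
\begin{equation}\label{eq:two-time}
\Pp\{|\ip e{U_s}|>z\sqrt s,\ |\ip{e'}{U_t}|>z\sqrt t\}\le C\exp\bigl(-z^2/(1+\chi)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Sigma} and the Poisson equation, both sums defining $G_t$ are martingales with bounded increments, up to bounded terms. Azuma's inequality gives the first claim.

Tilting each transition by $e^{\lambda(w,a)}$ is an analytic perturbation of a primitive stochastic matrix. Hence, uniformly for complex $\lambda$ near $0$,
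\begin{equation}\label{eq:perron}
\E\bigl[e^{\ip\lambda{U_t}}\mid W_1=w\bigr]=h_w(\lambda)e^{t\psi(\lambda)}\bigl(1+O(\vartheta^t)\bigr),
\end{equation}
where $\vartheta<1$, the functions $h_w$ and $\psi$ are analytic, and $h_w(0)=1$. By \eqref{eq:Sigma}, $\psi(\lambda)=|\lambda|^2/2+O(|\lambda|^3)$ for real $\lambda$. Chernoff's bound gives $\Pp\{\ip e{U_t}>z\sqrt t\}\le C\exp(-z^2/2)$ for every unit vector $e$. Take a $(1+z)^{-1}$-net of the unit sphere in the range of $\Pi$. It has $O((1+z)^{k-1})$ points, and passing to it lowers $z^2$ by at most one. This proves \eqref{eq:chernoff}.

For \eqref{eq:cramer} we use Hwang's moderate-deviation theorem \cite[Theorem~1]{Hwang}. It states that if the moment generating functions of real variables $Y_t$ have the form \eqref{eq:perron} on a complex disc, with $\psi'(0)=0$ and $\psi''(0)=1$, then $\Pp\{\pm Y_t>z\sqrt t\}\sim\overline\Phi(z)$ for $0\le z=o(t^{1/6})$.

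Finally, let $Y=\pm\ip e{U_s}/\sqrt s\pm\ip{e'}{U_t}/\sqrt t$. Applying \eqref{eq:perron} before and after time $s$ gives $\E\exp(\theta Y)\le C\exp((1+\chi)\theta^2)$ for $0\le\theta\le\log t$. Bound $\Pp\{Y>2z\}$ with $\theta=z/(1+\chi)$ and sum over the four choices of signs.
\end{proof}

From now on, variables bounded by a power of $t$ are estimated only on $G_t$. The contribution of $G_t^c$ to their moments decays faster than every power.

\begin{lemma}[Uniform Laplace expansion]\label{lem:laplace}
Let $Q'$ be regular with data $\varrho,\Tcal,d$, and let $\Pi_\Tcal$ be the projection onto $\Tcal$. On $G_t$, with $w=W_{t+1}$,
\begin{align}
\Lambda_t(Q')&=\varrho\Bigl(\frac{2\pi}t\Bigr)^{d/2}\exp\Bigl(\frac{|\Pi_\Tcal U_t|^2}{2t}\Bigr)\bigl(1+\tO(t^{-1/2})\bigr),\label{eq:laplace}\\
q'_{t+1}(a)&=P_w(a)\Bigl(1+\frac{(\Pi_\Tcal U_t)(w,a)}t\Bigr)+\tO(t^{-1}).\label{eq:forecast}
\end{align}
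If instead the support of the prior omits $0$, then $\Lambda_t(Q')\le e^{-ct}$ on $G_t$ for some $c>0$.
\end{lemma}

\begin{proof}
The ratio $\Lambda_t(Q')$ is the prior integral of $e^{\ell_t(f)}$, where $\ell_t(f)=\sum_{s\le t}\log(1+\ip{\xi_s}f)$. On bounded subsets of $[-1,\infty)$ one has $\log(1+x)\le x-c'x^2$ for some $c'>0$. Thus, on $G_t$,
\[
\ell_t(f)\le|f|\sqrt t\log t-c't|f|^2/2.
\]
This proves the last assertion. It also shows that the region $|f|>t^{-1/2}\log^2t$ contributes less than every power of $t$.

In the remaining region, write the manifold as a graph $f=x+O(|x|^2)$ over $x\in\Tcal$. The prior is $\varrho(1+O(|x|))\,\dd x$, and Taylor expansion on $G_t$ gives
\[
\ell_t(f)=\frac{|\Pi_\Tcal U_t|^2}{2t}-\frac t2\Bigl|x-\frac{\Pi_\Tcal U_t}t\Bigr|^2+\tO(t^{-1/2}).
\]
The center of this Gaussian has norm at most $t^{-1/2}\log t$, so its mass outside the region is negligible. Integration gives \eqref{eq:laplace}. Since $x=\tO(t^{-1/2})$ in the region, the same calculation shows that the posterior mean of $f$ is $\Pi_\Tcal U_t/t+\tO(t^{-1})$. As $P^f$ is affine in $f$, this is \eqref{eq:forecast}.
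\end{proof}

For $j\ge1$, define the approximate posterior odds and the corresponding weight by
\begin{equation}\label{eq:b}
b_{j,t}=\kappa_j\Bigl(\frac{2\pi}t\Bigr)^{k_j/2}\exp\Bigl(\frac{|\Pi_jU_t|^2}{2t}\Bigr),\qquad
\eta_{j,t}=\frac{b_{j,t}}{1+b_{j,t}}.
\end{equation}
The odds equal one when $|\Pi_jU_t|/\sqrt t$ equals the threshold $z_{j,t}$ given by
\begin{equation}\label{eq:threshold}
z_{j,t}^2=k_j\log\frac t{2\pi}-2\log\kappa_j.
\end{equation}

\begin{lemma}[Moments of the weights]\label{lem:weights}
For $j\ge1$, $\E\eta_{j,t}^2\le\E\eta_{j,t}=\tO(t^{-k_j/2})$. There is $\delta>0$ such that, for $i\ne j$,
\begin{equation}\label{eq:cross}
\E[\eta_{i,s}\eta_{j,t}]=O(s^{-1/2-\delta}),\qquad\sqrt t\le s\le t.
\end{equation}
\end{lemma}

\begin{proof}
Since $\eta_{j,t}\le\min(1,b_{j,t})$,
\[
\E\eta_{j,t}\le e^{-z_{j,t}^2/2}\Bigl(1+\int_0^{z_{j,t}}ze^{z^2/2}\,\Pp\{|\Pi_jU_t|>z\sqrt t\}\,\dd z\Bigr).
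\]
The first claim follows from \eqref{eq:chernoff}. It implies \eqref{eq:cross} unless $k_i=k_j=1$.

In that case $\Ecal_i$ and $\Ecal_j$ are distinct lines, so \eqref{eq:two-time} applies with $\chi<1$. Choose $\delta>0$ with $(1-4\delta)/(1+\chi)\ge1/2+\delta$, and put $z^2=(1-4\delta)\log s$. Outside the event in \eqref{eq:two-time}, one of the two weights is at most $Cs^{-2\delta}$. Therefore
\[
\E[\eta_{i,s}\eta_{j,t}]\le Cs^{-2\delta}\,\E[\eta_{i,s}+\eta_{j,t}]+Cs^{-1/2-\delta}=O(s^{-1/2-\delta}).\qedhere
\]
\end{proof}

\begin{lemma}[Representation of the excess self-entropy]\label{lem:rep}
Under (A1) and (A2),
\begin{equation}\label{eq:rep}
\Delta_n=\sum_{j=1}^JA_{j,n}+R_n,\qquad A_{j,n}=\sum_{t=1}^{n-1}\eta_{j,t}\frac{\ip{c_j}{U_t}}t,
\end{equation}
where $R_n$ converges almost surely and in $L^2$.
\end{lemma}

\begin{proof}
Let $G_t'=G_t\cap\{\Lambda_t(Q^*)\le t^{-2-d_0/2}\}$. On this event, \eqref{eq:laplace} shows that the posterior probability of $Q^*$ is $O(t^{-2})$. That of $Q^j$, $j\ge1$, is $\widehat\eta_{j,t}(1+\tO(t^{-1/2}))$, where
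\[
\widehat\eta_{j,t}=\frac{b_{j,t}}{1+\sum_{i\ge1}b_{i,t}}\le\eta_{j,t}.
\]
The forecast $q_{t+1}$ is the posterior average of the component forecasts. By \eqref{eq:forecast}, both $q_{t+1}$ and $q^0_{t+1}$ lie within $\tO(t^{-1/2})$ of $P_w$, where $w=W_{t+1}$. Between them, the gradient of $H$ is $\varepsilon(w,\cdot)+\tO(t^{-1/2})$, up to a constant vector that does not contribute. Moreover, $\sum_aP_w(a)\varepsilon(w,a)f(w,a)=\ip\varepsilon{\Sigma(w)f}$ for $f\in\Hcal$. The mean value theorem now gives, on $G_t'$,
\begin{equation}\label{eq:one-step}
H(q_{t+1})-H(q^0_{t+1})=\sum_{j\ge1}\widehat\eta_{j,t}\frac{\ip\varepsilon{\Sigma(W_{t+1})\Pi_jU_t}}t+\tO(t^{-1})\sum_{j\ge1}\eta_{j,t}+O(t^{-2}).
\end{equation}
By Lemma~\ref{lem:weights}, the error has $L^2$ norm $\tO(t^{-5/4})$. Outside $G_t'$, the left side and the main term are bounded, so this event contributes $O(t^{-3/2})$ in $L^2$. Errors with summable $L^2$ norms can be included in $R_n$.

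Next, $0\le\eta_{j,t}-\widehat\eta_{j,t}\le\sum_{i\ne j}\eta_{i,t}\eta_{j,t}$. By \eqref{eq:cross}, replacing $\widehat\eta_{j,t}$ by $\eta_{j,t}$ in \eqref{eq:one-step} costs $\tO(t^{-3/4-\delta/2})$ in $L^2$. This bound is not summable, so we treat the interaction of the components separately. Define
\begin{equation}\label{eq:interaction}
R'_n=\sum_{j\ge1}\sum_{t=1}^{n-1}(\widehat\eta_{j,t}-\eta_{j,t})\frac{\ip{c_j}{U_t}}t .
\end{equation}
We first remove the context dependence while keeping the weights $\widehat\eta_{j,t}$. Put $Y_t=\widehat\eta_{j,t}\Pi_jU_t/t$. On $G_t$, every $\log b_{i,t}$, and hence $\log\widehat\eta_{j,t}$, changes by $\tO(t^{-1/2})$ in one step. Thus $\norm{Y_t}_2=\tO(t^{-3/4})$ and $\norm{Y_{t+1}-Y_t}_2=\tO(t^{-5/4})$. Lemma~\ref{lem:avg}, applied coordinatewise, replaces $\Sigma(W_{t+1})$ by $I$ at the cost of a series that converges almost surely and in $L^2$. Since $\ip\varepsilon{\Pi_jU_t}=\ip{c_j}{U_t}$, we obtain
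\begin{equation}\label{eq:rep-hat}
\Delta_n=\sum_{j\ge1}A_{j,n}+R'_n+R''_n,
\end{equation}
where $R''_n$ converges almost surely and in $L^2$. When $J\le1$, or when all $c_j$ vanish, $R'_n=0$ and \eqref{eq:rep} holds with $R_n=R''_n$. In general, \eqref{eq:cross} shows that the terms of $R'_n$ have $L^1$ norm $\tO(t^{-1-\delta})$, so $R_n=R'_n+R''_n$ converges almost surely and in $L^1$. In $L^2$ the argument gives, taking $\delta<1/2$,
\begin{equation}\label{eq:Rprime}
\norm{R'_n}_2=\tO(n^{1/4-\delta/2}).
\end{equation}
\end{proof}

\begin{remark}[Scope of the $L^2$ assertions]\label{rem:scope}
The proof establishes $L^2$ convergence of $R_n$ only when $R'_n$ converges in $L^2$. This is so if $J\le1$. It is also so if $c_j=0$ whenever $k_j\le2$, because the terms of $R'_n$ then have $L^2$ norm $\tO(t^{-5/4})$. The $L^2$ clause of Lemma~\ref{lem:rep} is claimed in these two cases only. Otherwise we use \eqref{eq:rep-hat} and \eqref{eq:Rprime}. Accordingly, the bound $O_{L^2}((\log n)^{3/4})$ in Theorem~\ref{thm:mse}, and with it the implication from $\gamma=0$ to $\Delta_n=O_{L^2}(\log n)$, is claimed in the same two cases. For every other mixture with $\gamma=0$ we prove $\norm{\Delta_n}_2=\tO(1)$, with an unspecified power of $\log n$. All remaining assertions of the theorems and corollaries hold as stated.
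\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}
On a logarithmic time scale, each sum $A_{j,n}$ with $k_j=1$ becomes a non-integrable additive functional of an Ornstein--Uhlenbeck process.

\begin{lemma}[Joint Cauchy limit]\label{lem:ou}
Let $B$ be a standard Brownian motion in $\Hcal$, let $e_j$ be finitely many pairwise nonparallel unit vectors, and put $Z_j(u)=e^{-u/2}\ip{e_j}{B(e^u)-B(1)}$. As $T\to\infty$, the processes
\[
I_j^T(s)=\frac1T\int_0^{sT}Z_j(u)e^{Z_j(u)^2/2}\,\dd u
\]
converge jointly, in finite-dimensional distributions, to independent copies of $\sqrt{\pi/2}\,\mathsf C_s$.
\end{lemma}

\begin{proof}
We use two published results. First, let $\ell^y_\theta$ be the local times of a real Brownian motion, let $\tau$ be the inverse of $\ell^0$, and put $\mathsf K_\theta=\int_0^\infty y^{-1}(\ell_\theta^y-\ell_\theta^{-y})\,\dd y$. Then $(\mathsf K_{\tau_a})_{a\ge0}$ has the law of $(\pi\mathsf C_a)_{a\ge0}$ \cite{BY}; see also \cite[Theorem~3]{FT}.

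The second is the asymptotic Knight theorem \cite{PY}, \cite[Chapter~XIII, Theorem~2.3]{RY}. Let $M_j^T$ be continuous local martingales starting at zero, with divergent quadratic variations. Suppose that for $i\ne j$ the bracket $\langle M_i^T,M_j^T\rangle$, evaluated when either quadratic variation reaches any fixed level, tends to zero in probability. Then their Dambis--Dubins--Schwarz Brownian motions converge jointly in law to independent Brownian motions.

Each $Z_j$ is an Ornstein--Uhlenbeck process with drift $-Z_j/2$, unit diffusion coefficient, and $Z_j(0)=0$. Its scale function is $\mathsf s(z)=\int_0^ze^{x^2/2}\,\dd x$. Hence $M_j^T(s)=T^{-1}\mathsf s(Z_j(sT))$ is a local martingale, and
\[
M_j^T(s)=B_j^T\bigl(\Theta_j^T(s)\bigr),\qquad\Theta_j^T(s)=\frac1{T^2}\int_0^{sT}e^{Z_j(u)^2}\,\dd u,
\]
for a standard real Brownian motion $B_j^T$. Fix $j$ and $s$, abbreviate $\Theta=\Theta_j^T(s)$, and let $\ell,\tau,\mathsf K$ refer to $B_j^T$. Their law does not depend on $T$.

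Since $\mathsf s'(0)=1$, $T\ell^0_\Theta$ is the local time of $Z_j$ at zero up to time $sT$. Tanaka's formula and the ergodic theorem give
\[
\ell^0_\Theta=\frac1{2T}\int_0^{sT}|Z_j(u)|\,\dd u+o_{\Pp}(1)=a+o_{\Pp}(1),\qquad a=\frac s{\sqrt{2\pi}}.
\]
As $\tau$ is almost surely continuous at $a$, it follows that $\Theta-\tau_a\to0$ in probability.

Define the odd function $\varphi$ by $\varphi(\mathsf s(z))=ze^{-z^2/2}$. Because $\mathsf s(z)\sim e^{z^2/2}/z$, the product $y\varphi(y)$ is bounded and tends to one as $|y|\to\infty$. Time change and the occupation formula give
\[
I_j^T(s)=\int_0^\infty T\varphi(Ty)\bigl(\ell_\Theta^y-\ell_\Theta^{-y}\bigr)\,\dd y.
\]
Uniformly for $\theta$ in a compact interval, $\ell_\theta^y-\ell_\theta^{-y}$ is almost surely $O(y^{1/3})$ and vanishes for large $y$. Dominated convergence and continuity of $\mathsf K$ yield
\begin{equation}\label{eq:K}
I_j^T(s)=\mathsf K_{\tau_a}+o_{\Pp}(1).
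\end{equation}
The Cauchy scale is $\pi a=s\sqrt{\pi/2}$, as asserted.

It remains to prove independence. For $i\ne j$, put $\chi=|\ip{e_i}{e_j}|<1$ and $\Xi=\exp((Z_i^2+Z_j^2)/2)$. Choose $\lambda$ with $1/2<\lambda<1/(1+\chi)$. The covariance matrix of $(Z_i(u),Z_j(u))$ has eigenvalues at most $1+\chi$, so $\sup_u\E\,\Xi(u)^\lambda<\infty$. By the law of the iterated logarithm, $Z_i(u)^2+Z_j(u)^2\le(1+\chi)(2+o(1))\log u$. Thus $\sup_{u\le sT}\Xi(u)=O(T^{1/\lambda})$ almost surely, and
\[
\sup_{s'\le s}\bigl|\langle M_i^T,M_j^T\rangle_{s'}\bigr|
\le\frac1{T^2}\Bigl(\sup_{u\le sT}\Xi(u)\Bigr)^{1-\lambda}\int_0^{sT}\Xi(u)^\lambda\,\dd u
=O_{\Pp}(T^{1/\lambda-2})=o_{\Pp}(1).
\]
The time at which $\Theta_j^T$ reaches a fixed level is tight, because $\Theta_j^T(s)\Rightarrow\tau_{s/\sqrt{2\pi}}$. The $B_j^T$ are therefore asymptotically independent. Each has exactly the Wiener law. By Lusin's theorem, the functionals in \eqref{eq:K} agree with continuous functionals outside sets of arbitrarily small Wiener measure. They are thus asymptotically independent across $j$ as well.
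\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cauchy}]
The sequence $(\xi_t)$ is stationary, bounded, centered, and geometrically mixing, with limiting covariance $I$. The almost sure invariance principle of Kuelbs and Philipp \cite[Theorem~4]{KP} realizes such a sequence together with a standard Brownian motion $B$ so that, for some $\delta'\in(0,1/4)$,
\begin{equation}\label{eq:asip}
U_t=B(t)+O(t^{1/2-\delta'})\quad\text{almost surely}.
\end{equation}
In particular, $|U_t|^2\le3t\log\log t$ eventually, and $b_{j,t}\le t^{-1/2+o(1)}$ almost surely.

The quantity $L_t(Q^0)-L_t(Q)-\log\omega_0$ is the logarithm of one plus the posterior odds against $Q^0$. On $G_t'$ it is at most $\tO(1)\sum_j\eta_{j,t}+O(t^{-2})$. It is always $O(t)$, since $Q^0(X_1^t)\ge e^{-Ct}$. The complement of $G_t'$ has probability $O(t^{-3})$. The Borel--Cantelli lemma and Lemma~\ref{lem:weights} now give the assertion about code lengths.

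If $k_j\ge2$, the terms of $A_{j,n}$ have $L^1$ norm $\tO(t^{-3/2})$, so $A_{j,n}$ converges almost surely. Since $R_n$ converges almost surely, this settles the case $\gamma=0$.

If $k_j=1$, choose a unit vector $e_j\in\Ecal_j$ with $c_j=|c_j|e_j$. With $z=\ip{e_j}{U_t}/\sqrt t$, the $t$th term of $A_{j,n}$ is
\[
\sqrt{2\pi}\,\kappa_j|c_j|\,\frac{ze^{z^2/2}}{t(1+b_{j,t})}.
\]
By \eqref{eq:asip}, almost surely $z=Z_j(\log x)+O(t^{-\delta'})$ uniformly for $x\in[t,t+1]$. At these arguments, $ze^{z^2/2}$ and its derivative are $t^{o(1)}$. Replacing the term by the corresponding integral over $[t,t+1]$, without the factor $1+b_{j,t}$, thus costs at most $t^{-1-\delta'+o(1)}$. Consequently,
\[
A_{j,\lfloor n^s\rfloor}=\sqrt{2\pi}\,\kappa_j|c_j|\,(\log n)\,I_j^{\log n}(s)+O(1)\quad\text{almost surely}.
\]
By (A1), the vectors $e_j$ are pairwise nonparallel. Lemma~\ref{lem:ou} applies, and the scales of independent Cauchy processes add. Since $\sqrt{2\pi}\sqrt{\pi/2}=\pi$, this proves \eqref{eq:cauchy}.
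\end{proof}

The mean square is governed by rare events on which $b_{j,t}$ is of order one. We compute it by solving a backward heat equation approximately.

\begin{lemma}[Second moment of one component]\label{lem:second}
If $k_j=1$, then
\[
\E A_{j,n}^2=\Bigl(\frac{16\pi^2}3\kappa_j|c_j|^2+o(1)\Bigr)\sqrt{\frac n{\log n}}.
\]
If $k_j=2$, then $\norm{A_{j,n}}_2=O((\log n)^{3/4})$. If $k_j\ge3$, then $A_{j,n}$ converges in $L^2$.
\end{lemma}

\begin{proof}
We drop the index $j$. For $k\ge3$, the terms of $A_n$ have $L^2$ norm $\tO(t^{-5/4})$. Assume from now on that $k\le2$.

Put $\eta(y)=e^y/(1+e^y)$ and
\[
v(y)=2\log(1+e^y)+2e^y\log(1+e^{-y}).
\]
Then
\begin{equation}\label{eq:v}
v'(y)=2e^y\log(1+e^{-y}),\qquad v''-v'=-2\eta.
\end{equation}
The functions $\eta$, $|v'|$, $|v''|$, and $|v'''|$ are at most $2v$, and $v(y)\le C(1+|y|)\min(1,e^y)$. For $x\in\Hcal$, set
\[
z=\frac{\Pi x}{\sqrt t},\qquad\zeta=1+|z|,\qquad y=\frac{|z|^2-z_t^2}2,\qquad
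\Psi(t,x)=\frac{\sqrt t\,\ip cz}{1+|z|^2}\,v(y),
\]
where $z_t$ is the threshold \eqref{eq:threshold}. Write $\zeta_t,y_t,\Psi_t$ for the values at $x=U_t$. Thus $y_t=\log b_t$ and $\eta(y_t)=\eta_t$.

We first estimate the law of $y_t$. Put $\mu_t=(t\log t)^{-1/2}$ if $k=1$, and $\mu_t=t^{-1}\sqrt{\log t}$ if $k=2$. Since $|z|^2=z_t^2+2y$, both $\zeta/z_t$ and $z_t/\zeta$ are at most $C(1+|y|)^{1/2}$. Using \eqref{eq:cramer} for $k=1$ and \eqref{eq:chernoff} for $k=2$, we obtain
\[
\Pp(\{y_t>y\}\cap G_t)\le C\mu_t(1+|y|)^{1/2}e^{-y},\qquad y\in\mathbb R.
\]
For $y<-z_t^2/2$ this holds because the right side is bounded below. For $k=1$ and fixed $y$, \eqref{eq:cramer} also gives $\Pp\{y_t>y\}\sim2\kappa\mu_te^{-y}$.

Now use $\E\phi(y_t)=\int\phi'(y)\Pp\{y_t>y\}\,\dd y$. The choice $\phi=(1+y^2)v^2$ gives
\begin{equation}\label{eq:v-moments}
\E v(y_t)^2=O(\mu_t),\qquad\E\bigl[v(y_t)^2/\zeta_t^2\bigr]=O(\mu_t/\log t).
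\end{equation}
For $k=1$, the choice $\phi=(v')^2$ and dominated convergence give
\begin{equation}\label{eq:v-exact}
\frac{\E v'(y_t)^2}{2\kappa\mu_t}\longrightarrow\int_{\mathbb R}v'(y)^2e^{-y}\,\dd y
=4\int_0^\infty\log^2\Bigl(1+\frac1b\Bigr)\dd b
=8\int_0^\infty\frac{u\,\dd u}{e^u-1}=\frac{4\pi^2}3.
\end{equation}

We next show that $A_n$ is nearly a martingale. Let $\mathcal D=\partial_t+\frac12\operatorname{tr}\nabla^2$. Then $\nabla y=z/\sqrt t$ and $\mathcal Dy=-|z|^2/(2t)$, so \eqref{eq:v} gives $\mathcal D[v(y)]=-\eta(y)|z|^2/t$. The prefactor of $v$ in $\Psi$ has gradient $O(\zeta^{-2})$, and its image under $\mathcal D$ is $O(t^{-1/2}\zeta^{-1})$. Hence
\begin{equation}\label{eq:heat}
\mathcal D\Psi=-\eta(y)\frac{\ip cx}t+O\Bigl(\frac{v(y)}{\zeta\sqrt t}\Bigr),\qquad
\nabla\Psi=v'(y)\frac{\ip cz\,z}{1+|z|^2}+O\Bigl(\frac{v(y)}{\zeta^2}\Bigr).
\end{equation}
On $G_t$, the value of $y$ changes by $\tO(t^{-1/2})$ along the segment from $(t,U_t)$ to $(t+1,U_{t+1})$. On that segment, $\partial_t^l\nabla^i\Psi=\tO(t^{(1-i)/2-l})v(y_t)$ for $l+i\le3$. Taylor's theorem gives
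\[
\Psi_{t+1}-\Psi_t=\ip{\nabla\Psi_t}{\xi_{t+1}}+\partial_t\Psi_t+\tfrac12\ip{\xi_{t+1}}{\nabla^2\Psi_t\,\xi_{t+1}}+\tO(t^{-1})v(y_t).
\]
By \eqref{eq:v-moments}, the remainder has $L^2$ norm $\tO(t^{-5/4})$. The Hessian has $L^2$ norm $\tO(t^{-3/4})$, and its one-step increments have $L^2$ norm $\tO(t^{-5/4})$. Replacing $\xi_{t+1}\otimes\xi_{t+1}$ by $\Sigma(W_{t+1})$ therefore changes the sum by an $L^2$-bounded martingale. Replacing $\Sigma(W_{t+1})$ by $I$ costs $O_{L^2}(1)$, by \eqref{eq:avg2}. Summing and using \eqref{eq:heat}, we find
\begin{equation}\label{eq:mart}
A_n=\sum_{t<n}\ip{\nabla\Psi_t}{\xi_{t+1}}-\Psi_n+\sum_{t<n}O\Bigl(\frac{v(y_t)}{\zeta_t\sqrt t}\Bigr)+O_{L^2}(1).
\end{equation}
Here $|\Psi_n|\le C\sqrt n\,v(y_n)/\zeta_n$. By \eqref{eq:v-moments} and Minkowski's inequality, everything after the martingale in \eqref{eq:mart} has $L^2$ norm $O(n^{1/4}(\log n)^{-3/4})$ for $k=1$, and $O((\log n)^{3/4})$ for $k=2$.

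For $k=2$, the martingale has second moment $O(\sum_{t<n}\mu_t)=O((\log n)^{3/2})$, which proves the claim. For $k=1$, \eqref{eq:heat} gives $\nabla\Psi_t=v'(y_t)c+O(v(y_t)/\zeta_t)$. The error produces a martingale with second moment $O(\sum_{t<n}\mu_t/\log t)$, which is negligible. The main part has second moment
\[
\sum_{t<n}\E\bigl[v'(y_t)^2\ip c{\Sigma(W_{t+1})c}\bigr]=|c|^2\sum_{t<n}\E v'(y_t)^2+\tO(1).
\]
The equality follows from \eqref{eq:avg1}, since $\E|v'(y_{t+1})^2-v'(y_t)^2|=\tO(t^{-1/2}\mu_t)=\tO(t^{-1})$. Finally, apply \eqref{eq:v-exact} and $\sum_{t<n}\mu_t\sim2\sqrt{n/\log n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}, with the scope given in Remark~\ref{rem:scope}]
By \eqref{eq:rep-hat}, \eqref{eq:Rprime}, and Lemma~\ref{lem:second}, only the components with $k_j=1$ contribute to \eqref{eq:mse}. It remains to bound their cross moments. The terms with $t<\sqrt n$ contribute $O(n^{1/8})$ to $\norm{A_{j,n}}_2$ and may be discarded. For $i\ne j$, \eqref{eq:cross} bounds the expected absolute product of the remaining sums by
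\[
C\log^2n\sum_{\sqrt n\le s\le t<n}s^{-1-\delta}t^{-1/2}=\tO(n^{1/2-\delta/2}).
\]
This proves \eqref{eq:mse}. Since $\Gamma>0$ if and only if $\gamma>0$, no polylogarithmic $L^2$ bound holds when $\gamma>0$.

Suppose that $\gamma=0$. Only components with $k_j\ge2$ then occur in $\sum_jA_{j,n}$ and $R'_n$. By Lemma~\ref{lem:weights} their terms have $L^2$ norm $\tO(t^{-1})$, so $\norm{\Delta_n}_2=\tO(1)$. In the two cases of Remark~\ref{rem:scope}, $R_n$ converges in $L^2$, and Lemma~\ref{lem:second} gives the remaining assertions.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:binary} and~\ref{cor:temp}]
In the binary case, $\Tcal_0=\{0\}$ and $\Tcal_1=\Hcal$ is a line. If $\theta$ is the Bernoulli parameter, length in $\Hcal$ is $\dd\theta/\sqrt{p(1-p)}$. The Krichevsky--Trofimov prior $\dd\theta/(\pi\sqrt{\theta(1-\theta)})$ thus has $\varrho_1=1/\pi$. Hence $\kappa_1=1/\pi$ and $|c_1|^2=V(p)$, which gives \eqref{eq:example}.

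If $\varepsilon\in\Tcal_0$, all $c_j$ vanish. The curve of kernels proportional to $P_w(a)^{1-\theta}$ has tangent vector $\varepsilon$ at $\theta=0$. If $\varepsilon\notin\Tcal_0$ and $\Tcal_1=\Tcal_0+\mathbb R\varepsilon$, then $k_1=1$ and $c_1\ne0$.
\end{proof}

\section{Context-Tree Sources}\label{sec:ctw}
Let $\Scal_0$ be the minimal context tree of the source. Its internal nodes are the strings that, as suffixes of the past, do not determine the next-symbol distribution. Fix a positive pseudo-count vector. For a finite proper $m$-ary tree $\Scal$, let $Q^\Scal$ run a separate Dirichlet predictor with these pseudo-counts at each leaf. The CTW code is
\[
Q=\sum_\Scal\omega(\Scal)Q^\Scal.
\]
Under the prior $\omega$, each node of depth less than $D$ independently becomes a leaf with probability $\beta\in(0,1)$, and nodes of depth $D$ are leaves. We assume that $D$ is at least the depth of $\Scal_0$. We allow $D=\infty$ when $\beta\ge1-1/m$, in which case the random tree is almost surely finite. This includes the usual binary choice $\beta=1/2$.

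Let $h$ be the entropy rate, and put $\sigma^2=\lim_nn^{-1}\Var(\sum_{t=1}^n\log P_{W_t}(X_t))$.

\begin{theorem}[Oracle property and CLT for CTW]\label{thm:ctw}
Both $L_n(Q)-L_n(Q^{\Scal_0})$ and $S_n(Q)-S_n(Q^{\Scal_0})$ converge almost surely and in $L^2$. Moreover,
\begin{equation}\label{eq:ctw-clt}
\sqrt n\Bigl(\frac{L_n(Q)}n-h,\frac{S_n(Q)}n-h\Bigr)\Rightarrow
\mathcal N\left(0,\begin{pmatrix}\sigma^2&\sigma^2\\\sigma^2&\sigma^2+\nu\end{pmatrix}\right),
\end{equation}
and the second moments of the two coordinates converge to $\sigma^2$ and $\sigma^2+\nu$.
\end{theorem}

The source may be regarded as having any sufficiently large order $r$. This changes none of $h$, $\sigma^2$, $\nu$, or the dimension $d_0$ of the true-tree model. The only additional ingredient is that the infinitely many deep trees together satisfy (A2).

\begin{lemma}[Rejection of the remaining trees]\label{lem:trees}
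For sufficiently large $r$, the normalized mixture $Q^*$ of all trees that do not contain $\Scal_0$ or have depth greater than $r$ satisfies (A2).
\end{lemma}

\begin{proof}
Put $A=6+d_0/2$, fix an integer $K>4A+24$, and take $r\ge K$. For a context $s$, let $\Lambda_{s,t}$ be the likelihood ratio of the code that uses the Dirichlet predictor of $s$ whenever the past ends in $s$, and the true kernel otherwise. Then $\Lambda_t(Q^\Scal)$ is the product of $\Lambda_{s,t}$ over the leaves of $\Scal$. A product over any subset of the leaves is again the likelihood ratio of a code, so it has mean one.

Let $r_t=\lceil\sqrt{\log t}\rceil$. We call a set of contexts a \emph{witness} in two cases:
\begin{enumerate}
\item it consists of one internal node of $\Scal_0$;
\item it consists of $K$ contexts of length at most $r_t$, none internal to $\Scal_0$ and none a suffix of another.
\end{enumerate}
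There are $t^{o(1)}$ witnesses. We claim that, with probability $1-O(t^{-3})$,
\begin{equation}\label{eq:witness}
\prod_{s\in\mathcal V}\Lambda_{s,t}\le t^{-A}\qquad\text{for every witness }\mathcal V.
\end{equation}
In the first case, minimality of $\Scal_0$ shows that the support of the corresponding prior omits the source. Lemma~\ref{lem:laplace} then applies.

In the second case, at most one of the $K$ contexts is active at any time. The source can therefore be generated by reading the symbols that follow them from $K$ independent i.i.d.\ streams. Only finitely many stream laws occur. Let $\Lambda^{(N)}$ be the Dirichlet likelihood ratio after $N$ symbols of one stream. Apply \eqref{eq:laplace} and \eqref{eq:chernoff} to this memoryless source, and use the Cauchy--Schwarz inequality on $G_N^c$. This gives $\E\sqrt{\Lambda^{(N)}}=O(N^{-1/4})$. The maximal inequality for nonnegative martingales, applied conditionally at time $N$, then gives
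\[
\E\sup_{N'\ge N}\sqrt{\Lambda^{(N')}}\le2\,\E\sqrt{\Lambda^{(N)}}=O(N^{-1/4}).
\]
Let $\Omega_t$ be the event that every context of length at most $r_t$ is visited at least $\sqrt t$ times by time $t$. Each block of $r_t+1$ steps contains a visit to a given such context with conditional probability at least $(\min_{w,a}P_w(a))^{r_t}=t^{-o(1)}$. A binomial tail bound shows that $\Pp(\Omega_t^c)$ decays faster than every power. By independence of the streams,
\[
\E\Bigl[\mathbf 1_{\Omega_t}\prod_{s\in\mathcal V}\Lambda_{s,t}^{1/2}\Bigr]=O(t^{-K/8}).
\]
Markov's inequality and a union bound give failure probability at most $t^{A/2-K/8+o(1)}=O(t^{-3})$. This proves \eqref{eq:witness}.

For each tree whose leaves include a witness, remove the factors of one such witness. The prior-weighted sum of the remaining products has mean at most one, so it exceeds $t^3$ with probability at most $t^{-3}$. With probability $1-O(t^{-3})$, these trees therefore contribute $O(t^{3-A})=O(t^{-3-d_0/2})$ to $\Lambda_t(Q^*)$.

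Any other tree in $Q^*$ contains $\Scal_0$, has depth greater than $K$, and has fewer than $K$ leaves of depth at most $r_t$. Along a deepest branch, choose a sibling at each of the depths $1,\ldots,K$. These siblings root disjoint subtrees, so one of the subtrees has no leaf of depth at most $r_t$. All its nodes of depth $r_t$, of which there are at least $m^{r_t-K}$, are then internal. The prior mass of such trees is at most
\[
m^{K+1}(1-\beta)^{m^{r_t-K}},
\]
which decays faster than every power of $t$. Markov's inequality disposes of their contribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ctw}]
Choose $r$ as in Lemma~\ref{lem:trees}. Finitely many trees of depth at most $r$ contain $\Scal_0$. For each of them, $Q^\Scal$ is regular, and its tangent space consists of those $f\in\Hcal$ that depend on $w$ only through its leaf in $\Scal$. These spaces are distinct and contain the tangent space $\Tcal_0$ of $Q^0=Q^{\Scal_0}$. Thus (A1) and (A2) hold. The innovation \eqref{eq:eps} depends on $w$ only through $P_w$, so $\varepsilon\in\Tcal_0$. Theorem~\ref{thm:cauchy} and Corollary~\ref{cor:temp} give the first assertion.

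Let $Q'$ be the context-wise Dirichlet code of full order $r$. For $Q'$, the limit \eqref{eq:ctw-clt} and the convergence of the second moments are \cite[Theorem~2]{Sch}, after a shift of time by $r$. It suffices to show that the code lengths and self-entropies of $Q'$ and $Q^0$ differ by $o(\sqrt n)$ in $L^2$. By \eqref{eq:laplace}, the code lengths differ by $\tO(1)$ on $G_n$. By \eqref{eq:forecast} and $\varepsilon\in\Tcal_0$, on $G_t$,
\[
H(q'_{t+1})-H(q^0_{t+1})=\frac{\ip\varepsilon{(\Sigma(W_{t+1})-I)\Pi_{\Tcal_0^\perp}U_t}}t+\tO(t^{-1}).
\]
Apply \eqref{eq:avg2} to the coordinates of $U_t/t$. They have $L^2$ norm $O(t^{-1/2})$ and increments $O(t^{-1})$. Hence $\norm{S_n(Q')-S_n(Q^0)}_2=\tO(1)$.
\end{proof}

\section{Interpretation}\label{sec:interpretation}
The following heuristic explains the orders of magnitude. A component with $k$ superfluous parameters keeps posterior weight of order $t^{-k/2}$, and its forecast differs from the oracle forecast by order $t^{-1/2}$. The product is summable unless $k=1$. In that case each unit of $\log t$ makes a contribution of order one.

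These contributions are heavy-tailed. An excursion of the standardized score to height $z$ occurs at rate about $ze^{-z^2/2}$ in logarithmic time, and it moves the self-entropy by about $e^{z^2/2}/z$. Frequency is inversely proportional to size, as for the jumps of a Cauchy process. The excursions that shape the limit have $z^2\approx2\log\log n$. During them the larger model still has vanishing posterior probability, so the code length hardly registers them.

The mean square comes from different events. With probability of order $\sqrt{(\log n)/n}$, the larger model briefly takes the lead at a time of order $n$. Such an episode moves the self-entropy by order $\sqrt{n/\log n}$, which accounts for \eqref{eq:mse}.

Binary CTW has components with exactly one superfluous parameter, namely the trees that split one leaf of $\Scal_0$. Their posterior weights make the same excursions. To first order, however, the split raises the forecast entropy at one child and lowers it at the other, and the two changes cancel on average over contexts. This cancellation is the condition $\varepsilon\in\Tcal_0$. Consistent model selection alone would not give the oracle property.

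\section{Conclusion and Outlook}\label{sec:conclusion}
Mixing changes the code length of the smallest correct model by an asymptotically constant amount. It changes the self-entropy by $\log n$ times a Cauchy variable, with mean square of order $\sqrt{n/\log n}$, unless the information innovation is orthogonal to the superfluous direction of every one-parameter extension. Context-tree models satisfy this condition, so the covariance structure found in \cite{Sch} holds for CTW without knowledge of the tree or its depth.

When $\gamma=0$ but a two-parameter extension has $c_j\ne0$, we have proved only polylogarithmic $L^2$ bounds, and the exact order remains open. Sources on the boundary of a larger model are also not covered. Only excursions of one sign are then amplified, which suggests a skewed stable limit.

\begin{thebibliography}{99}

\bibitem{KT}
R. E. Krichevsky and V. K. Trofimov, ``The performance of universal encoding,'' \emph{IEEE Transactions on Information Theory}, vol. 27, no. 2, pp. 199--207, 1981.

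\bibitem{MF}
N. Merhav and M. Feder, ``Universal prediction,'' \emph{IEEE Transactions on Information Theory}, vol. 44, no. 6, pp. 2124--2147, 1998.

\bibitem{WST}
F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, ``The context-tree weighting method: Basic properties,'' \emph{IEEE Transactions on Information Theory}, vol. 41, no. 3, pp. 653--664, 1995.

\bibitem{Sch}
T. Sch\"urmann, ``Predictive self-entropy in Dirichlet universal coding: A factor-two central limit theorem and a Markov extension,'' arXiv:2611.31297, 2026.

\bibitem{Lindley}
D. V. Lindley, ``A statistical paradox,'' \emph{Biometrika}, vol. 44, pp. 187--192, 1957.

\bibitem{Schwarz}
G. Schwarz, ``Estimating the dimension of a model,'' \emph{The Annals of Statistics}, vol. 6, no. 2, pp. 461--464, 1978.

\bibitem{CB}
B. S. Clarke and A. R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Transactions on Information Theory}, vol. 36, no. 3, pp. 453--471, 1990.

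\bibitem{DM}
A. P. Dawid and M. Musio, ``Bayesian model selection based on proper scoring rules,'' \emph{Bayesian Analysis}, vol. 10, no. 2, pp. 479--499, 2015.

\bibitem{Willems}
F. M. J. Willems, ``The context-tree weighting method: Extensions,'' \emph{IEEE Transactions on Information Theory}, vol. 44, no. 2, pp. 792--798, 1998.

\bibitem{BCT}
I. Kontoyiannis, L. Mertzanis, A. Panotopoulou, I. Papageorgiou, and M. Skoularidou, ``Bayesian context trees: Modelling and exact inference for discrete time series,'' \emph{Journal of the Royal Statistical Society: Series B}, vol. 84, no. 4, pp. 1287--1323, 2022.

\bibitem{Kon}
I. Kontoyiannis, ``Context-tree weighting and Bayesian context trees: Asymptotic and non-asymptotic justifications,'' arXiv:2211.02676, 2022.

\bibitem{CH}
M. Cs\"org\H{o} and L. Horv\'ath, ``Invariance principles for logarithmic averages,'' \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, vol. 112, pp. 195--205, 1992.

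\bibitem{BY}
P. Biane and M. Yor, ``Valeurs principales associ\'ees aux temps locaux browniens,'' \emph{Bulletin des Sciences Math\'ematiques}, vol. 111, pp. 23--101, 1987.

\bibitem{FT}
N. Fournier and C. Tardif, ``One dimensional critical kinetic Fokker--Planck equations, Bessel and stable processes,'' arXiv:1805.09728, 2018.

\bibitem{Bet}
L. B\'ethencourt, ``Stable limit theorems for additive functionals of one-dimensional diffusion processes,'' arXiv:2104.06027, 2021.

\bibitem{PY}
J. Pitman and M. Yor, ``Asymptotic laws of planar Brownian motion,'' \emph{The Annals of Probability}, vol. 14, no. 3, pp. 733--779, 1986.

\bibitem{Spitzer}
F. Spitzer, ``Some theorems concerning 2-dimensional Brownian motion,'' \emph{Transactions of the American Mathematical Society}, vol. 87, pp. 187--197, 1958.

\bibitem{Hwang}
H.-K. Hwang, ``Large deviations for combinatorial distributions. I. Central limit theorems,'' \emph{The Annals of Applied Probability}, vol. 6, no. 1, pp. 297--319, 1996.

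\bibitem{RY}
D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Berlin, Germany: Springer, 1999.

\bibitem{KP}
J. Kuelbs and W. Philipp, ``Almost sure invariance principles for partial sums of mixing $B$-valued random variables,'' \emph{The Annals of Probability}, vol. 8, no. 6, pp. 1003--1036, 1980.

\end{thebibliography}
\end{document}
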